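# Sampling and listing the deletion sets of the SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Given vectors $x_1,\ldots,x_n$ in the unit ball, delete a set $B$ and let $u_B$ be the homogeneous hard-margin SVM of the rest. The set is *admissible* if $u_B$ misclassifies every deleted vector. Hanneke and Kontorovich proved, nonconstructively, that at most $e^{8k+2q}$ admissible sets have $|B|=q$ and $\|u_B\|^2\le k$. We ask whether these sets can be found.

We give a randomized algorithm, polynomial in the input length and in $k,1/p,1/(1-p),1/\varepsilon$, that outputs each admissible $B$ with $\|u_B\|^2\le k$ with probability at least
$$e^{-\varepsilon}\,p^{\|u_B\|^2}(1-p)^{|B|}.$$
The weights $p^{\|u_B\|^2}(1-p)^{|B|}$ always sum to at most one, with equality for orthonormal vectors. Hence the largest deletion family has size $\binom{k+q}{q}$ up to a factor $\sqrt{8\min(k,q)}$, and every family can be listed in time $\binom{k+q}{q}$ times a polynomial.

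The same algorithm minimizes the nonconvex ramp-loss SVM exactly, in time single-exponential in the optimal value and polynomial in the sample size and dimension. Under the randomized exponential time hypothesis, this dependence cannot be made subexponential. The weight inequality also gives the exact worst-case large-deviation exponent of the SVM risk.

## 1. Introduction and overview

Hanneke and Kontorovich [HK] derive their margin bound from a count of admissible deletion sets. Each such set is a self-consistent choice of outliers: the classifier trained without them gets exactly those points wrong. Their count depends on neither the sample size nor the dimension, which suggests asking for the list itself. This section describes the difficulty and the mechanism. Definitions and statements follow in Section 2.

### 1.1 Why counting is not finding

The entropy induction of [HK] selects each splitting coordinate by averaging over the whole family, so it cannot start until the family is known.

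Branching on misclassified points does not suffice either, because a deleted point need not look wrong beforehand. For orthonormal vectors, the full SVM gives every point score one, yet every subset is admissible. Branching on support vectors is too expensive, since their number is not bounded in terms of $k$ and $q$. In fact, without the admissibility requirement, choosing the best $q$ points to delete is W[1]-hard already for $k=2$ (Proposition 5.2).

### 1.2 One price for each constraint

Give index $i$ a price $p_i\in[0,1]$. If $u_B=\sum_i\alpha_ix_i$ is the KKT representation, assign $B$ the weight
$$\prod_{i\notin B}p_i^{\alpha_i}\prod_{i\in B}(1-p_i).$$
Since $\sum_i\alpha_i=\|u_B\|^2$, equal prices give the weight in the abstract. Both main proofs let the prices move separately.

For the count, we maximize the total weight over all price vectors. The second-derivative test bounds the spread of the separators from below, and the KKT identity of [HK] bounds it from above. Together they push the maximum to a point where only one deletion set has positive weight.

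For the algorithm, the prices serve as the penalties of a soft-margin SVM and perform a random walk steered by its solution $w$. Fix a target $B$. Biasing the walk toward $B$ costs relative entropy at rate $\frac12\|u_B-w\|^2$. The two KKT representations split this quantity into one term per index, and each term is paid for by growth in the logarithm of the target's weight. The algorithm uses only $w$, so one walk serves all targets.

### 1.3 Earlier work

The deletion model, the variance identity (3.4), and the ghost-sample reduction in Section 6 come from [HK].

Tuza's set-pair inequality [T] gives (2.4) below with the *number* of support vectors in place of $\|u_B\|^2$. Matoušek [Ma] lists solutions with few violated constraints, at a cost exponential in the dimension. Campi and Garatti [CG] prove binomial risk bounds for convex programs, again in terms of the dimension. Important graph separators [Mx, CLL] provide an analogous count with a matching listing algorithm.

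The ramp-loss SVM is NP-hard [B, FI] and has been solved exactly by integer programming [B]. The dimension-free algorithms for agnostic margin learning in [BS, DKM] give up a fraction of the margin. We know of no earlier algorithm that lists the admissible sets in time $f(k,q)$ times a polynomial, or that minimizes the ramp objective exactly in time single-exponential in its value.

The noise in our walk is modeled on Eldan's stochastic localization [E]. Bounding a probability by the entropy cost of a drift is a classical device; see Lehec [L].

## 2. Notation and statements

### 2.1 Conventions

Logarithms are natural, $a^+=\max(a,0)$, $0^0=1$, and $\infty\cdot0=0$. For vectors $x_1,\ldots,x_n$ in a real Hilbert space, the *deficit* of $u$ at $i$ is
$$d_i(u):=1-\langle u,x_i\rangle.$$
Labels are absorbed into the vectors, so $d_i(u)\ge1$ means an error.

In algorithmic statements, the $x_i$ lie in the unit ball of $\mathbb R^D$ and all numerical data are rational. Rationality matters only for running time. A coin of rational bias counts as one step. A Gram matrix may be supplied instead of coordinates (Lemma A.2).

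### 2.2 Hard and soft deletion sets

Fix $C\in[2,\infty]$. For $B\subseteq[n]$, let $u_B$ minimize
$$F_B(u):=\tfrac12\|u\|^2+C\sum_{i\notin B}d_i(u)^+,$$
provided this function is finite somewhere. Call $B$ *$C$-admissible* if $u_B$ exists and $d_i(u_B)\ge1$ for all $i\in B$. The unqualified word *admissible* means $C=\infty$, which is the model of [HK].

Partition the retained indices into
$$M(B):=\{i\notin B:d_i(u_B)>0\},\qquad N(B):=\{i\notin B:d_i(u_B)\le0\}.$$
Lemma A.1 supplies multipliers $\alpha_i=\alpha_i(B)\in[0,C]$ with
$$u_B=\sum_i\alpha_ix_i,\qquad \alpha_i=0\text{ on }B,\qquad \alpha_i=C\text{ on }M(B),\qquad \alpha_id_i(u_B)=0\text{ on }N(B).\tag{2.1}$$
Fix any such choice. Its total mass is
$$K(B):=\sum_i\alpha_i=\|u_B\|^2+C\sum_{i\notin B}d_i(u_B)^+.\tag{2.2}$$
If $C=\infty$, then $M(B)=\varnothing$, $K(B)=\|u_B\|^2$, and $u_B$ determines the admissible set $B$.

For $p\in(0,1)$ define
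$$W_p(B):=\begin{cases}p^{\|u_B\|^2}(1-p)^{|B|},&C=\infty,\\[2mm]
p^{K(B)-C|M(B)|}\Big(\dfrac{p}{2(C-1)}\Big)^{|M(B)|}\Big(\dfrac{1-p}2\Big)^{|B|},&C<\infty.\end{cases}\tag{2.3}$$

### 2.3 Main results

**Theorem 2.1 (Sampler).** *There is a randomized algorithm that takes $x_1,\ldots,x_n$, $C\in[2,\infty]$, $p\in(0,1)$, an integer $k\ge1$, and $\varepsilon\in(0,1]$, and satisfies*
$$\boxed{\mathbb P(\text{output}=B)\ge e^{-\varepsilon}\,W_p(B)}$$
*for every $C$-admissible $B$ with $K(B)\le k$. Its running time is polynomial in the input length and in $k,1/\varepsilon,1/p,1/(1-p)$.*

It follows that the weights sum to at most one. In the hard-margin case a stronger statement has a short separate proof.

**Theorem 2.2 (Kraft inequality).** *For vectors of arbitrary norms and all $p_1,\ldots,p_n\in[0,1]$,*
$$\boxed{\sum_{B\text{ admissible}}\ \prod_{i\notin B}p_i^{\alpha_i(B)\|x_i\|^2}\prod_{i\in B}(1-p_i)\le1.}$$
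*If all $p_i\in(0,1)$, equality holds exactly when the vectors are nonzero and pairwise orthogonal. In particular, for vectors in the unit ball,*
$$\sum_{B\text{ admissible}}p^{\|u_B\|^2}(1-p)^{|B|}\le1.\tag{2.4}$$

For integers $k,q\ge1$ put $\Lambda(k,q):=(k+q)^{k+q}/(k^kq^q)$. The standard binomial estimate [CT, Lemma 17.5.1] gives
$$\Lambda(k,q)\le\sqrt{8\min(k,q)}\binom{k+q}{q}.$$
Also $\Lambda(k,q)\le2^{k+q}$.

**Corollary 2.3 (Counting and listing).** *For vectors in the unit ball, at most $\Lambda(k,q)$ admissible sets satisfy $\|u_B\|^2\le k$ and $|B|\le q$. With probability at least $1-\delta$, all of them can be listed in time*
$$\boxed{\binom{k+q}{q}\cdot\operatorname{poly}(\text{input length},k,q)\cdot\log\frac2\delta.}$$
*For $k+q$ orthonormal vectors the list has $\binom{k+q}{q}$ entries.*

For $2\le C<\infty$, $s\ge1$, and vectors in the unit ball, the ramp-loss SVM objective is
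$$F(u):=\tfrac12\|u\|^2+C\sum_i\min\{s,d_i(u)^+\}.$$
This normalization loses no generality. Given radius $r$ and any $C>0$, dividing the vectors by $a\ge\max(r,\sqrt{2/C})$ gives an equivalent problem with $F$ and $C$ multiplied by $a^2$.

**Corollary 2.4 (Ramp loss).** *The local minimizers of $F$ satisfy*
$$\boxed{\sum_{u\text{ local minimizer}}e^{-2F(u)}\le1.}$$
*With probability at least $1-\delta$, a list containing every local minimizer of value at most $v$ can be computed in time $e^{2v}\operatorname{poly}(\text{input length},v)\log(2/\delta)$. An exact global minimizer can be found with the same guarantee at $v=\min F$, without knowing this value.*

For the last statement we use the statistical model of [HK]. Draw $m$ independent labeled points from a separably supported law $P$ on a Hilbert space. On the event $\{\gamma_m>0\}$ that the empirical homogeneous margin is positive, let $u_m$ be the hard-margin SVM. Put $K_m=r_m^2/\gamma_m^2$, where $r_m$ is the largest training radius. The risk $R_P(u_m)$ counts score zero as an error. Write $\operatorname{kl}$ for binary relative entropy.

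**Corollary 2.5 (Exact risk exponent).** *For an integer $k\ge1$ and $k/m<\theta<1$,*
$$\boxed{\mathbb P\big(\gamma_m>0,\ K_m\le k,\ R_P(u_m)\ge\theta\big)\le5\sqrt{m\theta}\;e^{-m\operatorname{kl}(k/m\,\|\,\theta)}.}$$
*The supremum of the left side over laws on $\ell_2$ is at least $\mathbb P(\operatorname{Bin}(m,\theta)\le k-1)$. Thus the exponent is exact when $m\to\infty$ and $k/m\to a<\theta$.*

## 3. From a maximum principle to the Kraft inequality

Here $C=\infty$. A zero vector belongs to every admissible set and contributes the common factor $1-p_i$. We may therefore assume that all vectors are nonzero.

Let $Z(p)$ denote the sum in Theorem 2.2. It is continuous on $[0,1]^n$. Its maximum $Z^*$ is at least one, because $B=[n]$ has weight one at $p=0$.

Fix a maximizer $p$, and draw $B$ with probability proportional to its term in $Z(p)$. Put
$$U:=u_B,\qquad \bar u:=\mathbb EU,\qquad t:=\mathbb E\|U-\bar u\|^2,\qquad \bar\alpha_i:=\mathbb E\alpha_i(B),$$
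$$b_i:=\mathbb P(i\in B),\qquad g_i:=\mathbb E[\mathbf 1_{\{i\in B\}}d_i(U)],\qquad I:=\{i:0<p_i<1,\ b_i>0\}.$$
Admissibility gives $g_i\ge b_i$.

### 3.1 Two bounds on the separator spread

**Lemma 3.1 (Spread at a maximizer).** *With $s_i:=p_i/(1-p_i)$,*
$$\boxed{\sum_{i\in I}\frac{s_i(1-p_i)g_i^2}{b_i\|x_i\|^2}\ \le\ t\ \le\ \sum_{i\in I}\frac{s_ib_ig_i}{\|x_i\|^2}.}\tag{3.1}$$

*Proof.* For $i\in I$ use the coordinate $\lambda_i=-\log p_i$. The logarithmic derivative of the term indexed by $B$ is
$$Y_i:=s_i\mathbf 1_{\{i\in B\}}-\alpha_i(B)\|x_i\|^2,$$
and $\partial Y_i/\partial\lambda_i=-\mathbf 1_{\{i\in B\}}s_i/(1-p_i)$. The first-order conditions give
$$\mathbb EY_i=0,\qquad\text{that is,}\qquad \bar\alpha_i\|x_i\|^2=s_ib_i.\tag{3.2}$$
The Hessian is negative semidefinite, so $(\mathbb EY_iY_j)_{i,j\in I}\preceq\operatorname{diag}\big(b_is_i/(1-p_i)\big)$. Hence, for any vectors $v_i$,
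$$\mathbb E\Big\|\sum_{i\in I}Y_iv_i\Big\|^2\le\sum_{i\in I}\frac{b_is_i}{1-p_i}\|v_i\|^2.\tag{3.3}$$

We have $\mathbb E\|U\|^2=\sum_i\bar\alpha_i$ and $\bar u=\sum_i\bar\alpha_ix_i$. As in [HK, Lemma 3.1], this gives
$$t=\sum_i\bar\alpha_id_i(\bar u)\le\sum_i\bar\alpha_ig_i.\tag{3.4}$$
Indices outside $I$ contribute nothing to the last sum. Indeed, $p_i=0$ forces $\bar\alpha_i=0$, while $p_i=1$ or $b_i=0$ forces $g_i=0$. Substituting (3.2) proves the upper bound.

Call the left side of (3.1) $S$. Since $\alpha_id_i(U)=0$ and $\mathbb EY_i=0$,
$$\mathbb E[Y_i\langle x_i,\bar u-U\rangle]=\mathbb E[Y_id_i(U)]=s_ig_i.$$
Take $v_i=(1-p_i)g_ix_i/(b_i\|x_i\|^2)$. Expanding the square and applying (3.3) yields
$$0\le\mathbb E\Big\|\sum_{i\in I}Y_iv_i-(\bar u-U)\Big\|^2\le S-2S+t.\qquad\square$$

### 3.2 Moving to the boundary

**Lemma 3.2 (Setting one price to zero).** *For every $i\in I$ we have $g_i=b_i=1-p_i$, and replacing $p_i$ by zero gives another maximizer.*

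*Proof.* After this replacement, the terms with $i\in B$ alone sum to $Z^*b_i/(1-p_i)$. Therefore $b_i\le1-p_i$, and equality makes the new point a maximizer.

By (3.1),
$$\sum_{i\in I}\frac{s_ig_i}{\|x_i\|^2}\Big[(1-p_i)\frac{g_i}{b_i}-b_i\Big]\le0.$$
Each prefactor is positive. Each bracket is nonnegative, because $g_i\ge b_i$ and $b_i\le1-p_i$. Thus both of these inequalities are equalities. $\square$

*Proof of Theorem 2.2.* Choose a maximizer with as many zero coordinates as possible. Lemma 3.2 gives $I=\varnothing$, so $t=0$ by (3.1). Since $u_B$ determines $B$, only one term of $Z(p)$ is positive. That term is at most one, so $Z^*=1$.

For nonzero orthogonal vectors, every set is admissible and $\alpha_i(B)\|x_i\|^2=1$ off $B$. Hence $Z\equiv1$.

Conversely, suppose $Z(p)=1$ at an interior point, and fix $i\ne j$. While all prices are below one, the set $[n]$ has positive probability, so every $b_l$ is positive. By Lemma 3.2 we may successively set all prices except $p_i,p_j$ to zero.

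At the resulting maximizer, $[n]$ has probability $(1-p_i)(1-p_j)<1-p_i=b_i$. So some other $B\ni i$ has positive probability. Its separator is nonzero and its multipliers vanish off $j$, whence $u_B=x_j/\|x_j\|^2$. Finally, $g_i=b_i$ forces $d_i(u_B)=1$, which says $\langle x_i,x_j\rangle=0$. $\square$

## 4. From soft-margin fits to a sampler

### 4.1 The algorithm

Put $\sigma=0$ if $C=\infty$ and $\sigma=\frac12$ otherwise. Set
$$L:=\Big\lceil\max\Big\{100,n,D,k,\frac1\varepsilon,\frac1p,\frac1{1-p}\Big\}\Big\rceil,\qquad \eta:=L^{-3},\qquad T:=L^7,\qquad h:=L^{-2c},$$
where $c$ is a sufficiently large absolute integer. The symbol $O_L(h^a)$ denotes a quantity of absolute value at most $L^{c'}h^a$, with $c'$ absolute and independent of $c$.

The algorithm maintains a partition of $[n]$ into *open* indices $V$, *kept* indices $J$, and *erased* indices $E$. Each open index has a price $p_i$, and we write
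$$\pi_i:=1-p_i,\qquad\lambda_i:=-\log p_i.$$
Initially all indices are open with price $p$. Perform $T/h$ rounds, each consisting of four steps.

1. **Settle.** Each open $i$ with $\lambda_i<\eta$ is independently kept with probability $p_i$ and erased otherwise.

2. **Fit.** Compute the minimizer $w$ of
$$\tfrac12\|w\|^2+\sum_{i\in V}p_i\,d_i(w)^++C\sum_{i\in J}d_i(w)^+.\tag{4.1}$$
Abort if the problem is infeasible or $\|w\|>L$. Put $\hat d_i:=d_i(w)$ and $\rho_i:=\frac12p_i\hat d_i^+$. Record the *candidate*
$$E\cup\{i\in V:\hat d_i>\tfrac12\}.$$

3. **Move.** Draw one uniform $\omega\in\{-1,1\}^D$. For each $i\in V$, add to $\lambda_i$ the quantity
$$h\big(\pi_i\hat d_i-\tfrac12\hat d_i^+\big)-\sqrt h\,\pi_i\langle x_i,\omega\rangle.\tag{4.2}$$
Round the new price to $O(\log(1/h))$ significant binary digits, changing $\lambda_i$ by at most $h^2$.

4. **Close.** Independently of $\omega$ and of the other indices, close each $i\in V$ with probability $h\rho_i$. A closed index is kept with probability $\sigma$ and erased otherwise.

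If the run has not aborted, output the candidate of a uniformly random round.

In step 3 we have $|\hat d_i|\le2L$, so $\lambda_i$ changes by $O_L(\sqrt h)\le\eta/2$. In view of step 1, every open index always has $\lambda_i\ge\eta/2$. The $\lambda_i$ also stay polynomially bounded, so the prices have polynomial bit length.

Step 2 is a rational convex quadratic program, which can be solved exactly in polynomial time [KTK]. This proves the running-time assertion of Theorem 2.1.

### 4.2 A run guided toward one target

Fix a $C$-admissible $B$ with $K(B)\le k$. Abbreviate $d_i=d_i(u_B)$, $M=M(B)$, and $N=N(B)$. If $M\ne\varnothing$, then $C\le K(B)\le L$ and $\sigma=\frac12$.

Assign each index a potential $\phi_i$ and a rate factor $r_i$:
$$\begin{array}{c|c|c}
&\phi_i(\lambda)&r_i\\\hline
i\in N&\alpha_i\lambda&0\\
i\in B&-\log\big((1-\sigma)(1-e^{-\lambda})\big)&1/\pi_i\\
i\in M&\lambda+\log\big((C-1)/\sigma\big)&(C-1)/p_i
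\end{array}$$
The potentials are nonnegative and convex. Their first three derivatives on $[\eta/2,\infty)$ are $O_L(1)$, as are the products $\rho_ir_i$. Put $\Phi:=\sum_{i\in V}\phi_i(\lambda_i)$. By (2.3), its initial value is
$$\Phi_0=\log\frac1{W_p(B)}\le k\log L+n\log(2L^2)\le L^2-1.\tag{4.3}$$

Let $\mathbb P$ be the law of the algorithm's random choices. For the analysis, define a *guided* law $\mathbb Q$ by three changes.

- In step 3 the signs are independent with $\mathbb E_{\mathbb Q}\,\omega=\sqrt h\,z$, where $z:=u_B-w$.
- In step 4 the closing probability is $h\rho_ir_i$, computed from the prices before the move.
- Whenever an index is settled or closed, it is erased if it lies in $B$ and kept otherwise.

A guided run always has $E\subseteq B$ and $J\cap B=\varnothing$. The value of (4.1) at $u_B$ is therefore at most
$$F_B(u_B)+\sum_{i\in B}d_i\le k+n(1+\sqrt k)\le L^2/2.$$
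So a guided run never aborts, and $\|z\|\le2L$. For large $c$, all the guided probabilities are valid.

### 4.3 The cost of guidance

The next lemma contains all the geometry. Its left side will be the entropy cost of guidance plus the drift of $\Phi$, per unit time.

**Lemma 4.1 (Local balance).** *After step 2 of any guided round,*
$$\boxed{\tfrac12\|z\|^2+\sum_{i\in V}\Big[\phi_i'(\lambda_i)\big(\pi_id_i-\tfrac12\hat d_i^+\big)+\tfrac12\phi_i''(\lambda_i)\pi_i^2+\rho_i(1-r_i)\Big]\le0.}\tag{4.4}$$

*Proof.* Write $w=\sum_i\beta_ix_i$ as in Lemma A.1. Since $\langle z,x_i\rangle=\hat d_i-d_i$,
$$\|z\|^2=\sum_i(\alpha_i-\beta_i)(\hat d_i-d_i).$$
For $i\in E$, both multipliers vanish. For $i\in J$, the summand is nonpositive. Indeed, if $\hat d_i>d_i$, then either $d_i<0$ and $\alpha_i=0$, or $\hat d_i>0$ and $\beta_i=C$. The opposite case is symmetric.

For $i\in V$ we have $0\le\beta_i\le p_i$ and $\frac12\beta_i\hat d_i=\rho_i$. Thus the left side of (4.4) is at most $\sum_{i\in V}\Gamma_i$, where
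$$\Gamma_i:=\tfrac12\alpha_i(\hat d_i-d_i)+\tfrac12\beta_id_i+\phi_i'\cdot\big(\pi_id_i-\tfrac12\hat d_i^+\big)+\tfrac12\phi_i''\pi_i^2-\rho_ir_i.$$

If $i\in N$, then $d_i\le0$, $\alpha_id_i=0$, and $\phi_i'=\alpha_i$. Hence
$$\Gamma_i=\tfrac12\alpha_i(\hat d_i-\hat d_i^+)+\tfrac12\beta_id_i\le0.$$

If $i\in B$, then $d_i\ge1$, $\alpha_i=0$, $\phi_i'=-p_i/\pi_i$, and $\phi_i''=p_i/\pi_i^2$. The terms containing $\hat d_i^+$ cancel, leaving
$$\Gamma_i=\tfrac12(\beta_i-p_i)d_i+\tfrac12p_i(1-d_i)\le0.$$

If $i\in M$, then $d_i>0$, $\alpha_i=C$, $\phi_i'=1$, and $\rho_ir_i=\frac12(C-1)\hat d_i^+$. Therefore
$$\Gamma_i=\tfrac12C(\hat d_i-\hat d_i^+)+\tfrac12(\beta_i+2\pi_i-C)d_i\le0,$$
because $\beta_i+2\pi_i\le2\le C$. $\square$

**Lemma 4.2 (Total cost).** *The guided law satisfies*
$$\boxed{\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)\le\Phi_0+2L^{-2}.}\tag{4.5}$$

*Proof.* Call the relative entropy of a random choice, conditional on the past, its *cost*. By the chain rule, the left side of (4.5) is the $\mathbb Q$-expected sum of all costs.

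Settling $i\in B$ costs $-\log\pi_i\le\phi_i(\lambda_i)$ and removes $\phi_i(\lambda_i)$ from $\Phi$. Settling $i\notin B$ costs $\lambda_i<\eta$ and does not increase $\Phi$. Over the whole run, the settling costs exceed the accompanying decrease of $\Phi$ by at most $n\eta$.

Now condition on the past through step 2 of a round. A sign of mean $\mu$ has relative entropy between $\mu^2/2$ and $\mu^2/2+\mu^4$ with respect to a fair sign. So step 3 costs
$$\tfrac12h\|z\|^2+O_L(h^2).\tag{4.6}$$

If $r_i\ne0$, the table was chosen so that the guided closing outcome has likelihood ratio $e^{\phi_i(\lambda_i)}$. In every case, step 4 for index $i$ costs
$$h\rho_ir_i\phi_i(\lambda_i)+(1-h\rho_ir_i)\log\frac{1-h\rho_ir_i}{1-h\rho_i}=h\rho_ir_i\phi_i(\lambda_i)+h\rho_i(1-r_i)+O_L(h^2).\tag{4.7}$$

Let $\Delta_i$ be the change of $\lambda_i$, including rounding. From (4.2), $\langle z,x_i\rangle=\hat d_i-d_i$, and $\|x_i\|\le1$, we obtain
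$$\mathbb E_{\mathbb Q}\Delta_i=h\big(\pi_id_i-\tfrac12\hat d_i^+\big)+O_L(h^2),\qquad \mathbb E_{\mathbb Q}\Delta_i^2\le h\pi_i^2+O_L(h^2),\qquad \Delta_i=O_L(\sqrt h).$$
After the round, the expected contribution of $i$ to $\Phi$ is $(1-h\rho_ir_i)\,\mathbb E_{\mathbb Q}\phi_i(\lambda_i+\Delta_i)$. By Taylor's theorem, its expected change is at most
$$-h\rho_ir_i\phi_i(\lambda_i)+h\phi_i'(\lambda_i)\big(\pi_id_i-\tfrac12\hat d_i^+\big)+\tfrac12h\phi_i''(\lambda_i)\pi_i^2+O_L(h^{3/2}).\tag{4.8}$$

Sum (4.7) and (4.8) over $i\in V$ and add (4.6). The terms $h\rho_ir_i\phi_i(\lambda_i)$ cancel, leaving $h$ times the left side of (4.4), plus $O_L(h^{3/2})$. Apply Lemma 4.1, sum over the rounds, and use $\Phi\ge0$ at the end. For large $c$ this gives
$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)\le\Phi_0+n\eta+T\,O_L(\sqrt h)\le\Phi_0+2L^{-2}.\qquad\square$$

### 4.4 Recovering the target

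**Lemma 4.3 (Most guided candidates are correct).** *We have*
$$\boxed{\zeta:=\mathbb Q(\text{output}\ne B)\le L^{-4}.}$$

*Proof.* If $\|z\|<\frac12$, then $\hat d_i>\frac12$ on $B$ and $\hat d_i<\frac12$ on $N$. A candidate can therefore be wrong only if $\|z\|\ge\frac12$, or if some open $i\in M$ has $\hat d_i>\frac12$.

In a round of the first kind, step 3 costs at least $h/8$. Costs are nonnegative, and their expected sum is at most $L^2$ by (4.3) and (4.5). The expected number of these rounds is at most $8L^2/h$.

In a round of the second kind, the offending index closes with probability $\frac12h(C-1)\hat d_i\ge h/4$. Each index closes at most once, so the expected number of these rounds is at most $4n/h$.

Dividing by the number of rounds gives $\zeta\le(8L^2+4n)/T\le L^{-4}$. $\square$

*Proof of Theorem 2.1.* Let $P_B:=\mathbb P(\text{output}=B)$. The binary entropy of $\zeta$ is at most $2\sqrt\zeta$, so data processing gives
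$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)\ge\operatorname{kl}(1-\zeta\,\|\,P_B)\ge(1-\zeta)\log\frac1{P_B}-2\sqrt\zeta.$$
By (4.3) and Lemmas 4.2 and 4.3,
$$\log\frac1{P_B}\le(1+2L^{-4})(\Phi_0+4L^{-2})\le\Phi_0+6L^{-2}\le\log\frac1{W_p(B)}+\varepsilon.\qquad\square$$

## 5. From sampling to listing and exact optimization

### 5.1 The two algorithms

*Proof of Corollary 2.3.* Take $p=k/(k+q)$. Every set in question has $W_p(B)\ge1/\Lambda$, where $\Lambda=\Lambda(k,q)$. The count follows from (2.4).

Run the sampler $\lceil e\Lambda\log(\Lambda/\delta)\rceil$ times with $\varepsilon=1$, and test each output by solving its SVM. A given set is missed with probability at most $\delta/\Lambda$, and a union bound finishes the argument.

For $k+q$ orthonormal vectors, every set is admissible with $\|u_B\|^2=k+q-|B|$. The list then consists of all $q$-subsets. $\square$

*Proof of Corollary 2.4.* Let $u$ be a local minimizer and put $B=\{i:d_i(u)\ge s\}$. We have $F\le F_B+Cs|B|$ everywhere, with equality at $u$. Thus $u$ locally minimizes the convex function $F_B$. It follows that $u=u_B$ and that $B$ is $C$-admissible. In particular, different local minimizers give different sets.

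By (2.2), $2F(u)\ge K(B)+4|B|$. Since $4(C-1)\le e^C$,
$$W_{1/2}(B)\ge e^{-K(B)}4^{-|B|}\ge e^{-2F(u)}.$$
Theorem 2.1, with $k$ large and $\varepsilon\downarrow0$, proves the boxed inequality.

There are consequently at most $e^{2v}$ local minimizers of value at most $v$. With $p=\frac12$, $k=\lceil2v\rceil$, and $\varepsilon=1$, each is obtained with probability at least $e^{-2v-1}$. Repetition lists them as before.

To minimize $F$, try $v=1,2,\ldots$, stop at the first list containing a point of value at most $v$, and return its best point. No stage before $v=\lceil\min F\rceil$ can stop. That stage finds a global minimizer with probability at least $1-\delta$. $\square$

### 5.2 What cannot be improved

The orthonormal example shows that the list can be long. Finding even one entry is also hard.

We use a standard consequence of the randomized exponential time hypothesis (ETH): Max-Cut on loopless multigraphs with $n$ vertices and $m$ edges has no bounded-error algorithm running in time $2^{o(n+m)}$. It follows from sparsification [IPZ] and the usual linear-size reduction from 3-SAT.

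**Proposition 5.1 (Exponential time is necessary).** *Under randomized ETH, no $2^{o(k+q)}\operatorname{poly}$ algorithm decides whether an admissible set with $\|u_B\|^2\le k$ and $|B|\le q$ exists. Likewise, no $2^{o(\min F)}\operatorname{poly}$ algorithm minimizes $F$, even for $C=2$ and $s=1$.*

*Proof.* Let $H$ be the unsigned vertex–edge incidence matrix, and put $A=I+HH^{\mathsf T}$. Let $x_j$ be the rows of $X=A^{-1}[\,I\ \ H\,]$. Since $XX^{\mathsf T}=A^{-1}\preceq I$, they lie in the unit ball. Take $\deg(j)+1$ copies of each of $x_j$ and $-x_j$, and put $q=n+2m$.

For $y\in\{-1,1\}^n$, let $B_y$ consist of all copies of the vectors $-y_jx_j$. The vector $u^y=X^{\mathsf T}Ay$ satisfies $Xu^y=y$ and
$$u^y=\sum_ja_jy_jx_j,\qquad a_j=y_j(Ay)_j\in[1,2\deg(j)+1].$$
Share $a_j$ equally among the retained copies. Lemma A.1 shows that $u^y=u_{B_y}$ for every $C\in[2,\infty]$. Thus $B_y$ is admissible, and
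$$\|u^y\|^2=y^{\mathsf T}Ay=n+4(m-\operatorname{cut}(y)).$$

Hard-margin feasibility requires deleting all copies of $x_j$ or all copies of $-x_j$, for each $j$. So the $B_y$ are the only admissible sets of size at most $q$. Deciding their existence decides Max-Cut, with $k+q=O(n+m)$.

For the ramp loss, $F=2q+\min_yF_{B_y}$. Hence $\min F=2q+\frac12\min_y\|u^y\|^2$. This value is $O(n+m)$ and determines the maximum cut. $\square$

**Proposition 5.2 (Admissibility is necessary).** *For $C=\infty$, finding a set that minimizes $\|u_B\|^2$ among all $q$-subsets is W[1]-hard with parameter $q$, even when every $\|u_B\|^2\le2$.*

*Proof.* Detecting a $q$-clique in a regular graph is W[1]-hard [MS]. Let $A$ be the adjacency matrix of an $r$-regular graph on $n>q$ vertices, and put $a=n^3+n$. Choose unit vectors with Gram matrix $\frac12(\mathbf 1\mathbf 1^{\mathsf T}+I+A/a)$.

Let $S=[n]\setminus B$ and $b=n-q$, and let $e(S)$ count the edges inside $S$. The convex-hull formula [HK, (A.3)] states that $1/\|u_B\|$ is the distance from the origin to the hull of the retained vectors. Thus
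$$\|u_B\|^{-2}=\frac12+\frac{f(S)}{2a},\qquad f(S):=\min_\mu\mu^{\mathsf T}(aI+A)\mu\ge0,$$
where $\mu$ ranges over probability vectors on $S$.

Write $\mu=\mathbf 1_S/b+v$. The quadratic form is at least
$$\frac ab+\frac{2e(S)}{b^2}+n^3\|v\|^2-2\sqrt n\,\|v\|,$$
with equality at $v=0$. The last two terms sum to at least $-n^{-2}$, so
$$2e(S)-1\le b^2\big(f(S)-a/b\big)\le2e(S).$$
An optimal $B$ therefore maximizes $e(S)=rn/2-rq+e(B)$. It is a clique whenever a $q$-clique exists. $\square$

## 6. From the Kraft inequality to the risk exponent

Theorem 2.2 allows arbitrary norms, so errors outside the training radius need no separate treatment.

*Proof of Corollary 2.5.* Apply Theorem 2.2, with equal prices, to $m+\ell$ independent signed observations. Keep only the sets of size $\ell$. The exponent $\sum_i\alpha_i(B)\|x_i\|^2$ is at most the statistic $K_m$ of the retained sample.

Given a separable retained sample, its $\ell$ held-out points form an admissible set with probability $R_P(u_m)^\ell$. Taking expectations and using exchangeability gives, for all $\ell\ge0$,
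$$\binom{m+\ell}{\ell}(1-p)^\ell\,\mathbb E\big[\mathbf 1_{\{\gamma_m>0\}}\,p^{K_m}R_P(u_m)^\ell\big]\le1.\tag{6.1}$$

Put $y=(1-p)\theta$ and $f(\ell)=\binom{m+\ell}{\ell}y^\ell(1-y)^{m+1}$. By (6.1), the probability in the corollary is at most $p^{-k}(1-y)^{m+1}/\max_\ell f(\ell)$.

The function $f$ is a negative binomial law with variance $\tau=(m+1)y/(1-y)^2$. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $\max f$, with variance $\tau+\frac1{12}$. A density bounded by $b$ has variance at least $1/(12b^2)$, so $\max f\ge(1+12\tau)^{-1/2}$. Since $m\theta>1$, the probability is at most
$$p^{-k}(1-y)^m\sqrt{1+12(m+1)\theta}\le5\sqrt{m\theta}\;p^{-k}(1-y)^m.$$
With $a=k/m$, choose $p=a(1-\theta)/(\theta(1-a))$. Then $1-y=(1-\theta)/(1-a)$ and $p^{-k}(1-y)^m=e^{-m\operatorname{kl}(a\|\theta)}$.

For the lower bound, fix $\theta'\in(\theta,1)$ and take $n+1$ orthonormal vectors, all labeled $+1$. Give one of them mass $1-\theta'$ and each of the others mass $\theta'/n$. Then $K_m$ is the number of distinct vectors observed, which is at most one plus a $\operatorname{Bin}(m,\theta')$ variable. The risk is at least $\theta'(1-m/n)$, which exceeds $\theta$ for large $n$. Let $\theta'\downarrow\theta$. $\square$

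## 7. Conclusion

The admissible deletion sets of the SVM obey the same Kraft inequality as the leaves of a binary decision tree, with $\|u_B\|^2$ retained answers and $|B|$ deleted answers. A random walk on soft-margin penalties reaches each set with essentially the probability that this inequality assigns to it.

Two limitations remain. The polynomial in Theorem 2.1 has large degree, and we make no claim of practical efficiency. We have also not determined whether the factor $\sqrt{8\min(k,q)}$ between the upper bound and $\binom{k+q}{q}$ can be removed.

## Appendix A. Convex and computational background

**Lemma A.1 (KKT conditions with individual penalties).** *Let $c_i\in[0,\infty]$, and suppose that $\frac12\|u\|^2+\sum_ic_id_i(u)^+$ is finite somewhere. Then it has a unique minimizer. A point $w$ is this minimizer if and only if $w=\sum_i\beta_ix_i$ for finite $\beta_i\in[0,c_i]$ such that $\beta_i=0$ when $d_i(w)<0$ and $\beta_i=c_i$ when $d_i(w)>0$. In that case*
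$$\sum_i\beta_i=\|w\|^2+\sum_ic_id_i(w)^+.$$

*Proof.* Projection onto the span of the $x_i$ reduces the problem to finite dimension. There the objective is lower semicontinuous and strongly convex, so it has a unique minimizer. The penalties are polyhedral, and the subdifferential sum rule [R, Theorem 23.8] gives the stated conditions. Finally, $\|w\|^2=\sum_i\beta_i(1-d_i(w))$ and $\beta_id_i(w)=c_id_i(w)^+$. $\square$

**Lemma A.2 (Rational coordinates).** *A rational positive semidefinite matrix can be written as $XX^{\mathsf T}$, with $X$ rational, in polynomial time.*

*Proof.* Symmetric Gaussian elimination writes the matrix as $\sum_jc_jv_jv_j^{\mathsf T}$ with rational $v_j$ and positive rational $c_j$. Write $c_j=ab/b^2$ with positive integers $a,b$, and expand $ab$ in binary. Every power of two is a square or a sum of two equal squares. So $c_j$ is a sum of polynomially many rational squares, each of which supplies one column of $X$. $\square$

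## References

[B] J. P. Brooks. Support vector machines with the ramp loss and the hard margin loss. *Operations Research*, 2011.

[BS] S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. *NIPS*, 2000.

[CG] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.

[CLL] J. Chen, Y. Liu, and S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica*, 2009.

[CT] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[DKM] I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.

[E] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[FI] S. Frejstrup Maibing and C. Igel. Computational complexity of linear large margin classification with ramp loss. *AISTATS*, 2015.

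[HK] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[IPZ] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[KTK] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.

[L] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[Ma] J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 1995.

[MS] L. Mathieson and S. Szeider. Editing graphs to satisfy degree constraints: a parameterized approach. *J. Comput. Syst. Sci.*, 2012.

[Mx] D. Marx. Parameterized graph separation problems. *Theoret. Comput. Sci.*, 2006.

[R] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

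[T] Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs Combin.*, 1987.
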